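# How Much of the Logit Covariance Does a Gaussian Predictive Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Gaussian inference gives a $C$-class classifier a Gaussian distribution over its logits. Mucsányi, Da Costa and Hennig approximate the resulting predictive from the logit means and variances alone. We determine how far any method can improve on this if it may also read $dC$ covariance entries, adaptively and with unlimited computation. Error is the worst-case KL divergence over logit variances at most $\sigma^2$.

For softmax and normalised sigmoid at fixed $\sigma$, the optimal error is $\Theta(d^{-2})$ for $d$ up to a small multiple of $C$. As $\sigma\to\infty$ with $C\ge e^{\sigma^2}$ and $d=e^{\lambda^2\sigma^2/2}$, it is $(1+o(1))(1-\lambda)^2\sigma^2/2$ for fixed $0<\lambda<1$, and it vanishes for $\lambda>1$.

Normalised normCDF is much harder. Fix $\sigma$, let the expected activations sum to one, and let $C\to\infty$. With $C^{1+\beta}$ entries, the error has the order of a uniform guess if $\beta<\min(\sigma^2,1)$, and it vanishes if $\beta>\min(\sigma^2,1)$. At unit variance and fixed accuracy, sigmoid therefore needs $O(C)$ entries and normCDF needs $C^{2-o(1)}$. Our upper bounds use randomisation and count entries, not runtime.

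## 1 Introduction

Consider a classifier with $C$ classes that outputs, for a given input, Gaussian logits $Y\sim\mathcal N(\mu,\Sigma)$. An activation $\varphi\colon\mathbb R\to(0,\infty)$ turns them into the *predictive*

$$
p_c=\mathbb E\left[\frac{Q_c}{S}\right],\qquad Q_c=\varphi(Y_c),\qquad S=\sum_{c=1}^C Q_c .
$$

The choice $\varphi=\exp$ gives the softmax. Mucsányi, Da Costa and Hennig [1] advocate the sigmoid $\rho$ and the normCDF $\Phi$, together with the approximation

$$
p_c\approx \frac{\mathbb E Q_c}{\mathbb E S}.\tag{1}
$$

The right-hand side involves only the diagonal of $\Sigma$, so $O(C)$ numbers replace $O(C^2)$. For the sigmoid, their Theorem 3.1 bounds the KL error by $O(\operatorname{Var}S)$ as $\operatorname{Var}S\to0$, plus a term from the probit approximation. It assumes that the means and variances lie in a compact set. They name the neglect of correlations as a limitation.

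Whether $\operatorname{Var}S$ is small depends on the very entries that (1) leaves unread. We therefore ask how many entries are needed for a guarantee that holds for every correlation structure. The answer is governed by

$$
B=\begin{cases}\sigma^2/2&\text{for softmax and sigmoid},\\ \sigma^2\log C&\text{for normCDF with }\mathbb ES=1,\end{cases}\tag{2}
$$

where $\sigma^2$ bounds the logit variances. The quantity $B$ is an upper bound on the mutual information between the label and the logits, a standard measure of epistemic uncertainty.

**Summary of Contributions:** We prove matching lower and upper bounds in three regimes, stated precisely in Section 3.3.

1. When $B$ is proportional to $\log C$, all three activations have a threshold at $\min(e^B,C)^{1+o(1)}$ entries per class. For normCDF, this is the regime of constant variance (Theorem 3.1).
2. For softmax and sigmoid with large variance and sufficiently many classes, we find the error below the threshold, including its leading constant (Theorem 3.2).
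3. For softmax and sigmoid with fixed variance, large $C$ and small $\varepsilon$, error $\varepsilon$ takes $\Theta(\min(C/\sqrt\varepsilon,C^2))$ entries (Theorem 3.3).

All upper bounds come from one extension of (1):

> 1. Draw some *landmark* classes from the current approximate predictive and read their covariance columns.
> 2. Apply (1) conditionally on the landmark logits, and average over those logits.
> 3. Repeat with the updated predictive.

## 2 Related Work

Closed-form predictives go back to the binary probit approximation [2]. Multi-class versions include the mean-field approximation [3], the Laplace bridge [4] and the approximations of [5]. The closest work is [1], whose analysis concerns one particular formula. We know of no earlier bounds on the number of covariance entries that a predictive requires.

Entry complexity is well studied for kernel matrices. Fernández, Woodruff and Yasuda [6] prove lower bounds for kernel ridge regression by hiding block sizes in a random block matrix. Our hard inputs and Lemma B.1 adapt that idea. The new task is to quantify the effect of the hidden blocks on a nonlinear Gaussian integral, and to show that no other covariance is substantially harder. Adaptive column sampling also appears in randomly pivoted Cholesky [7], which samples by residual variance, whereas we sample by predicted probability.

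In statistical physics, $p$ is an averaged Gibbs measure, and our large-variance examples use the freezing of Derrida's random energy model [8]. Chu and Raginsky [9] characterise optimised soft maxima of a given Gaussian process up to constant factors. Their bounds concern the value of a free energy when the whole covariance is known.

Our upper bounds borrow three further ideas. Conditioning on random coordinates until a potential stalls is the pinning method [10, 11]. Chatterjee and Diaconis [12] relate the cost of importance sampling to the exponential of a relative entropy. The reference measure in Lemma C.3 is a version of the Augustin mean [13], and a related fixed-point identity appears in [9, Lemma 5].

## 3 Predictives from Partial Covariances

### 3.1 Motivation from Block Covariances

Give all softmax logits the same marginal $\mathcal N(\mu,\sigma^2)$. Let half of the classes have independent logits, and call these classes *free*. Split the rest into $k$ blocks, each sharing one logit.

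For large $C$, the free activations average to their mean $e^{\mu+\sigma^2/2}$. That mean is produced by logits about $\sigma$ standard deviations above $\mu$. The $k$ block logits reach only about $\sqrt{2\log k}$ standard deviations. If this is well below $\sigma$, the free classes receive almost all predictive mass, although (1) is uniform. Yet telling whether a given class is free takes about $k$ covariance entries. Appendix B makes this argument rigorous.

### 3.2 The General Framework

An input $(\mu,\Sigma)$ is *admissible* if $\Sigma$ is positive semidefinite and $\Sigma_{cc}\le\sigma^2$ for all $c$. For normCDF we also require $\mathbb ES=1$. This holds when each $\mathbb EQ_c$ equals the probability of class $c$, which is the target of the class-wise loss that [1] uses for heteroscedastic classifiers.

A *method with budget* $d\ge1$ receives $\mu$ and the diagonal of $\Sigma$. It reads at most $dC$ other entries and outputs a probability vector $\hat p$. It may be adaptive and randomised. The optimal error is

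$$
\mathcal R_\varphi(C,\sigma,d)=\inf_{\text{methods}}\ \sup_{\text{admissible }(\mu,\Sigma)}\mathbf E\,D_{\rm KL}(p,\hat p),
$$

where $\mathbf E$ averages over the method's randomness. The uniform guess shows that $\mathcal R_\varphi\le\log C$.

For a set $J$ of landmarks, write $\mathbb E_J=\mathbb E[\,\cdot\mid Y_J]$ and $S_J=\mathbb E_JS$. Define the *landmark predictive*

$$
p^J_c=\mathbb E\left[\frac{\mathbb E_JQ_c}{S_J}\right]=\mathbb E\left[\frac{Q_c}{S_J}\right].\tag{3}
$$

Given $Y_J$, the logit $Y_c$ is Gaussian with mean $\mu_c+\Sigma_{cJ}\Sigma_{JJ}^{+}(Y_J-\mu_J)$ and variance $\Sigma_{cc}-\Sigma_{cJ}\Sigma_{JJ}^{+}\Sigma_{Jc}$. Hence $p^J$ is determined by $\mu$, the diagonal and $|J|$ columns. The empty set gives (1), and the full set gives $p$.

The *landmark method* with $T$ rounds of size $m$ starts from $J_0=\emptyset$. It forms $J_{i+1}$ by adding to $J_i$ a batch of $m$ independent draws from $p^{J_i}$, and it outputs $p^{J_T}$. Its budget is $mT$.

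### 3.3 Theoretical Analysis of the Optimal Error

**Theorem 3.1 (Threshold).** *Let $\varphi\in\{\exp,\rho,\Phi\}$, and fix $\nu>0$ and $\beta\ge0$. Let $C\to\infty$ with $B=\nu\log C$. That is, $\sigma^2=\nu$ for normCDF and $\sigma^2=2\nu\log C$ otherwise. Then*

$$
\mathcal R_\varphi(C,\sigma,C^\beta)=\begin{cases}\Theta(\log C)&\text{if }\beta<\min(\nu,1),\\ o(1)&\text{if }\beta>\min(\nu,1).\end{cases}
$$

Below the threshold, no method beats the uniform guess by more than a constant factor in the worst case. For softmax and sigmoid we can also describe the approach to the threshold.

**Theorem 3.2 (Error curve).** *Let $\varphi\in\{\exp,\rho\}$ and fix $\lambda>0$. Let $\sigma\to\infty$ with $C\ge e^{\sigma^2}$ and $d=e^{\lambda^2\sigma^2/2}$. Then*

$$
\mathcal R_\varphi(C,\sigma,d)=\begin{cases}(1+o(1))\,\tfrac12\left(\sigma-\sqrt{2\log d}\right)^2&\text{if }\lambda<1,\\ o(1)&\text{if }\lambda>1.\end{cases}
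$$

*The upper bounds hold for every $C$.*

In this formula, reading $d$ entries per class lowers the logit standard deviation by $\sqrt{2\log d}$. The last result covers fixed variance.

**Theorem 3.3 (Fixed variance).** *Let $\varphi\in\{\exp,\rho\}$ and $\sigma>0$. There are $K_1,K_2>0$, depending only on $\sigma$, such that*

$$
\frac{K_1}{d^2}\le\mathcal R_\varphi(C,\sigma,d)\le\frac{K_2}{d^2}\qquad\text{for }1\le d\le 10^{-5}C .
$$

*The upper bound holds for all $d\ge1$. The lower bound also holds, for each of the three activations, over the inputs whose logits all have one prescribed marginal $\mathcal N(\mu,\sigma^2)$. In that version $\mathbb ES=1$ is not imposed, and $K_1$ may depend on $\mu$.*

Appendix B proves the lower bounds and Appendix C the upper bounds.

## 4 Computational Consequences

**Compactness does not make the diagonal sufficient.** The last part of Theorem 3.3 applies when the compact set of [1] is a single point with positive variance. Even there, every method that reads $O(C)$ entries has worst-case error bounded away from zero as $C\to\infty$. No better formula can remove the need for a further hypothesis, such as $\operatorname{Var}S\to0$.

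**Sigmoid and normCDF differ sharply.** At unit variance, sigmoid reaches error $\varepsilon$ with $O(C/\sqrt\varepsilon)$ entries, uniformly in the means. NormCDF with $\mathbb ES=1$ has error $\Omega(\log C)$ with $C^{2-\delta}$ entries, for every fixed $0<\delta\le1$. The cause is the left tail. Where $\varphi(y)\approx1/C$, the slope of $\log\varphi$ is about $1$ for sigmoid and about $\sqrt{2\log C}$ for normCDF.

**The hard covariances are simple.** Each is a diagonal matrix plus a matrix of rank at most $k+1$, where $k$ is the number of hidden blocks. This is the diagonal-plus-low-rank form used by heteroscedastic classifiers [14].

## 5 Conclusion and Limitations

We determined, in three regimes, how the best achievable predictive error depends on the number of covariance entries read. In each, applying (1) conditionally on landmarks is optimal to the precision of the corresponding theorem.

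The bounds are worst-case, and we make no claim about how often trained networks produce hard covariances. We treat the $|J|$-dimensional integral (3) as exact, so the upper bounds do not provide a fast sampling-free formula. The lower bounds concern entry access and do not cover matrix–vector products or a supplied factorisation. For normCDF, the leading constant below the threshold and the optimal rate above it remain open.

## Appendix A. Gaussian Inequalities

Let $\gamma$ be the standard Gaussian measure. The symbols $\xi,\xi',\dots$ denote independent standard normal variables. We use four classical facts under $\gamma$; see [15].

- **Concentration.** If $F$ is $\ell$-Lipschitz, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\ell^2/2}$ for all $t$. Hence $\gamma(F-\mathbb EF\ge y)\le e^{-y^2/(2\ell^2)}$ for $y\ge0$.
- **Log-Sobolev.** A smooth positive density $f$ satisfies $\mathbb E[f\log f]\le\frac12\mathbb E[f|\nabla\log f|^2]$.
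- **Poincaré.** $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. Applying this to $F$ and to $(F-\mathbb EF)^2$ gives $\|F-\mathbb EF\|_4\le3\|\nabla F\|_4$.
- **Hypercontractivity.** Let $U_\theta f(g)=\int f(\theta g+\sqrt{1-\theta^2}\,\tilde g)\,\gamma(d\tilde g)$. Then $\|U_\theta f\|_{1+\kappa}\le\|f\|_{1+\kappa\theta^2}$ for $\kappa>0$ and $0\le\theta\le1$.

The operator $U_\theta$ is self-adjoint and commutes with conditioning on an orthogonal projection of $g$.

Write $\psi=\varphi'/\varphi$. For softmax and sigmoid, $0<\psi\le1$. For normCDF we use the following lemma, whose second part is a case of Borell's reverse hypercontractivity.

**Lemma A.1.** *For $\varphi=\Phi$, we have $\psi^2\le-2\log\Phi$ and $\mathbb E\log Q_c\ge(1+\sigma^2)\log\mathbb EQ_c$.*

*Proof.* Since $\psi(y)=\mathbb E[-\xi\mid\xi\le y]$, Jensen's inequality gives $e^{t\psi(y)}\le e^{t^2/2}/\Phi(y)$. Taking $t=\psi(y)$ proves the first claim.

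Let $u_t(y)=\log\Phi(y/\sqrt{1+t})$. The function $e^{u_t}$ solves the heat equation, so $\partial_tu=\frac12(u''+u'^2)$. Put $A(t)=\mathbb Eu_t(\mu_c+\sqrt{\Sigma_{cc}-t}\,\xi)$. The first claim gives

$$
A'=\tfrac12\mathbb Eu_t'^2\le-\frac{A}{1+t}.
$$

Thus $(1+t)A(t)$ is nonincreasing. Compare $t=0$ with $t=\Sigma_{cc}$, and use $\Sigma_{cc}\le\sigma^2$ and $\log\mathbb EQ_c\le0$. ∎

## Appendix B. Lower Bounds

### B.1 The Hard Inputs

Fix $n\in[C/2,C]$ *active* classes, a number of blocks $k$, a probability $a\le1/2$ and a scalar mean $\mu$. Give the active classes independent labels $z_c$. Each label is $0$ with probability $a$, and otherwise uniform on $\{1,\dots,k\}$. Set

$$
Y_c=\begin{cases}\mu+\sigma\xi'_c&\text{if }z_c=0\quad(\text{a free class}),\\ \mu+\sigma\xi_{z_c}&\text{otherwise}.\end{cases}
$$

Any remaining classes are *passive*. Their logits have a fixed Gaussian law and are independent of the active ones.

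Each $z$ defines one input, and all these inputs have the same means and variances. It suffices to bound the error of deterministic methods, averaged over $z$. In this appendix, probabilities include the randomness of $z$. Write $q=\mathbb E\varphi(\mu+\sigma\xi)$.

Let $z^{c,j}$ be $z$ with its $c$-th label replaced by $j$. For an independent uniform block $b$, let $e_c$ be the probability that the method's outputs on $z^{c,0}$ and $z^{c,b}$ differ.

**Lemma B.1.** *For a deterministic method with budget $d$, $\ \frac1n\sum_ce_c\le10\sqrt{d/k}$.*

*Proof.* Let $u=\lceil\sqrt{dk}\rceil$. The run on $z^{c,0}$ does not depend on $b$, and its first $u$ queries involving $c$ touch at most $u$ blocks. With probability at least $1-u/k$, block $b$ is not among them. In that case the outputs can differ only if the run on $z^{c,b}$ makes more than $u$ queries involving $c$.

Let $N_c(z)$ count the queries involving $c$ on input $z$, so that $\sum_cN_c\le2dC\le4dn$. The law of $z^{c,b}$ is that of $z$ conditioned on $z_c\ne0$, an event of probability at least $1/2$. Markov's inequality gives $e_c\le u/k+2\mathbb EN_c/u$. The average over $c$ is at most $u/k+8d/u\le10\sqrt{d/k}$. ∎

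### B.2 Frozen Blocks (Theorems 3.1 and 3.2)

Let $W(y)=\varphi(\mu+\sigma y)/q$, and let $\xi^*$ have density $W$ with respect to $\mathcal N(0,1)$.

**Lemma B.2.** *Consider a sequence of these constructions with $d/k\to0$ and $a\to0$. Put $s=\sqrt{2\log k}$. Suppose that, for some sequence $x$,*

1. *$\mathbb P(\xi^*\le s)=o(a)$;*
2. *$\mathbb P(\xi^*>x)\to0$ and $an\,\mathbb P(\xi>x)\to\infty$;*
3. *the passive activations sum to $o(anq)$ in probability.*

*Then every method with budget $d$ has average error at least $(1-o(1))\log(1/a)$.*

*Proof.* Let $F$ be the set of free classes. We first show that $p(F)\to1$ in probability.

Since $k\,\mathbb P(\xi>s)\to0$, all block variables are at most $s$ with probability tending to one. On that event the blocks contribute $\sum_{c:z_c\ne0}Q_c1\{\xi_{z_c}\le s\}$ to $S$. This sum has mean at most $nq\,\mathbb P(\xi^*\le s)=o(anq)$.

The free classes contribute at least

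$$
q\sum_c1\{z_c=0,\ \xi'_c\le x\}\,W(\xi'_c).
$$

The summands are independent and have total mean $(1-o(1))an$. As $W$ is increasing with mean one, each is at most $W(x)\le1/\mathbb P(\xi>x)=o(an)$. By Chebyshev's inequality, the free contribution is at least $anq/2$ with probability tending to one. With condition 3, the free share of $S$ therefore tends to one in probability. So does its conditional mean given $z$, which is $p(F)$.

Now let $M=\log(1/a)$ and $G=\{c\in F:\hat p_c\le M/n\}$. At most $n/M$ classes have $\hat p_c>M/n$. Comparing $z^{c,0}$ with $z^{c,b}$ and using Lemma B.1, we get

$$
\mathbb E|F\setminus G|\le a\sum_c\Big(e_c+2\,\mathbb P(\hat p_c>M/n)\Big)\le an\Big(10\sqrt{d/k}+\frac2M\Big)=o(an).
$$

Condition 2 gives $an\to\infty$, so $|F|/(an)\to1$ in probability. By symmetry, $p$ is constant on $F$. Hence, with probability tending to one, $p(G)=1-o(1)$ and $\hat p(G)\le2aM$. The claim follows from

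$$
D_{\rm KL}(p,\hat p)\ge p(G)\log\frac1{\hat p(G)}-\log2 .\qquad∎
$$

**Softmax and sigmoid.** Let $\sigma\to\infty$ and $d=e^{\lambda^2\sigma^2/2}$. Suppose that the constants $\lambda<\lambda'<1$ and $h>0$ satisfy

$$
h<\tfrac12(1-\lambda')^2,\qquad h+\tfrac12<\liminf\frac{\log C}{\sigma^2}.
$$

Take

$$
n=C,\quad \mu=-\log C-\frac{\sigma^2}2,\quad k=\lceil e^{\lambda'^2\sigma^2/2}\rceil,\quad a=e^{-h\sigma^2},\quad x=\sigma+\sqrt\sigma .
$$

For softmax, $\xi^*\sim\mathcal N(\sigma,1)$. For sigmoid, this law is reweighted by $(1+e^{\mu+\sigma y})^{-1}$. That factor is at most one, and it tends to one in $\mathcal N(\sigma,1)$-probability by the condition on $C$. In both cases the law of $\xi^*$ is therefore at most $(1+o(1))\mathcal N(\sigma,1)$. Thus $\mathbb P(\xi^*>x)\to0$, and

$$
\mathbb P(\xi^*\le s)\le e^{-(1-\lambda'-o(1))^2\sigma^2/2}=o(a),\qquad an\,\mathbb P(\xi>x)=Ce^{-(h+1/2+o(1))\sigma^2}\to\infty .
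$$

Lemma B.2 gives $\mathcal R_\varphi\ge(1-o(1))h\sigma^2$.

For Theorem 3.2, let $h\uparrow(1-\lambda')^2/2$ and then $\lambda'\downarrow\lambda$. For Theorem 3.1, choose $\beta<\nu'<\min(\nu,1)$ and use the smaller variance $2\nu'\log C$. Then $\lambda^2=\beta/\nu'<1$, and any sufficiently small $h$ works.

**NormCDF.** Decreasing the variance if necessary, take $\sigma^2=\min(\nu,1)$. Fix $\epsilon>0$ with $\beta<\sigma^2(1-2\epsilon)$ and $(1+\sigma^2)(1-\epsilon)>1$. Set

$$
n=\lceil C/2\rceil,\quad y_0=\sqrt{2(1+\sigma^2)(1-\epsilon)\log C},\quad \mu=-y_0\sqrt{1+\sigma^2},\quad k=\lceil C^{\sigma^2(1-2\epsilon)}\rceil .
$$

Then $q=\Phi(-y_0)$ and $nq=C^{-\sigma^2+\epsilon(1+\sigma^2)+o(1)}\to0$.

Let the passive classes share one logit with law $\mathcal N(\mu_0,\sigma^2)$, where $\mu_0$ is chosen to make $\mathbb ES=1$. Then $\Phi(\mu_0/\sqrt{1+\sigma^2})\sim2/C$, so $\mu_0\sim-\sqrt{2(1+\sigma^2)\log C}$. The passive activations therefore sum to $C^{-\sigma^2+o(1)}$ in probability.

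The law of $\xi^*$ is that of $\xi$ conditioned on $(\sigma\xi+\xi')/\sqrt{1+\sigma^2}>y_0$. With $r=\sigma/\sqrt{1+\sigma^2}$, we can thus write

$$
\xi^*=rX+\sqrt{1-r^2}\,\xi'',
$$

where $X$ is a standard normal variable conditioned to exceed $y_0$, independent of $\xi''$. Since $(ry_0)^2/2=\sigma^2(1-\epsilon)\log C$, there is a constant $h'>0$ such that, for large $C$,

$$
\mathbb P(\xi^*\le s)\le e^{-(ry_0-s)^2/2}\le C^{-h'} .
$$

For $x=ry_0+\sqrt{y_0}$, we have $\mathbb P(\xi^*>x)\to0$ and

$$
\mathbb P(\xi>x)=C^{-\sigma^2(1-\epsilon)+o(1)}\ge C^{-1+\epsilon+o(1)}.
$$

All conditions of Lemma B.2 now hold with $a=C^{-h}$, for any $0<h<\min(h',\epsilon)$. This proves the lower bound in Theorem 3.1. ∎

### B.3 Fixed Variance (Theorem 3.3)

Fix $\varphi$, $\mu$ and $\sigma$. Implied constants may depend on these. Take $n=C$, $a=1/2$ and $k=\lceil1600d\rceil$. By Lemma B.1, the $e_c$ average to at most $1/4$.

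Fix a class $c$ and a uniform block $b$. Let $N$ count the other classes in block $b$. Call the configuration *good* if $C/(4k)\le N\le C/k$ and at least $C/4$ other classes are free. Since $C\ge10^5d$, the binomial variable $N$ has mean $(C-1)/(2k)\ge31$. Chebyshev's inequality shows that the configuration is good with probability at least $1/2$.

Condition on a good configuration. Let $p_c^0$ and $p_c^b$ be the true probabilities of class $c$ under $z^{c,0}$ and $z^{c,b}$. Let $\Lambda$ be the total activation outside class $c$ and block $b$. With $x,y$ independent copies of $Q_c$, independent of $\Lambda$,

$$
p_c^0=\mathbb E\frac{x}{x+Ny+\Lambda},\qquad p_c^b=\mathbb E\frac{x}{(N+1)x+\Lambda}.
$$

Subtracting and symmetrising in $x$ and $y$ gives

$$
p_c^0-p_c^b=\frac N2\,\mathbb E\,\frac{(x-y)^2\big[(N^2-1)xy+N\Lambda(x+y)+\Lambda^2\big]}{(x+Ny+\Lambda)(y+Nx+\Lambda)((N+1)x+\Lambda)((N+1)y+\Lambda)} .\tag{4}
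$$

The integrand is nonnegative, so we may restrict it to an event of constant probability.

The variable $\Lambda$ is a sum of between $C/2$ and $C$ possibly dependent copies of $Q_c$. Choose $x_0>0$ with $\mathbb P(Q_c<x_0)\le1/8$. By Markov's inequality, more than half of these copies lie below $x_0$ with probability at most $1/4$. Likewise $\mathbb P(\Lambda>4qC)\le1/4$. Thus $x_0C/4\le\Lambda\le4qC$ with probability at least $1/2$.

Independently, with constant probability, $x$ and $y$ lie in two fixed disjoint compact intervals. Hence (4) gives

$$
p_c^0-p_c^b\gtrsim \frac N{C^2}\gtrsim\frac1{kC}.
$$

By symmetry among the free classes, $p_c^b\le p_c^0\le4/C$. It follows that $\big(\sqrt{p_c^0}-\sqrt{p_c^b}\big)^2\gtrsim1/(k^2C)$.

The law of $z$ is the equal mixture of the laws of $z^{c,0}$ and $z^{c,b}$. With probability at least $1/2-e_c$, the configuration is good and the two outputs agree. Using $(u-w)^2+(v-w)^2\ge(u-v)^2/2$, we conclude that

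$$
\mathbb E D_{\rm KL}(p,\hat p)\ge\sum_c\mathbb E\big(\sqrt{p_c}-\sqrt{\hat p_c}\big)^2\gtrsim\frac1{k^2C}\sum_c\Big(\frac12-e_c\Big)\gtrsim\frac1{d^2}.\qquad∎
$$

## Appendix C. Upper Bounds

Fix an admissible input. Write $Y_c=\mu_c+\langle v_c,g\rangle$, where $g\sim\gamma$ and $|v_c|\le\sigma$. From now on $\mathbb E$ integrates over $g$ only, and $\mathbf E$ over the landmarks.

Let $\Pi_J$ be the orthogonal projection onto the span of $\{v_j:j\in J\}$. Conditioning on $Y_J$ is conditioning on $\Pi_Jg$, and

$$
\nabla\mathbb E_JF=\Pi_J\mathbb E_J\nabla F.\tag{5}
$$

For softmax and sigmoid, $|\nabla S|\le\sigma S$. By (5), every $\log S_J$ is then $\sigma$-Lipschitz.

Define

$$
R_J=\frac S{S_J},\qquad D_J=-\mathbb E\log R_J,\qquad L_c=\frac{Q_c}{p_c^JS_J},\qquad \mathsf P_J(c,dg)=p_c^JL_c(g)\,\gamma(dg).
$$

Each $L_c$ is a probability density that depends only on $\Pi_{J\cup\{c\}}g$, and $R_J=\sum_cp_c^JL_c$. Under $\mathsf P_J$, the class has law $p^J$. Since $\mathbb E_JR_J=1$, the vector $\Pi_Jg$ has the same law under $\mathsf P_J$ as under $\gamma$.

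### C.1 A Potential for the Landmark Method

Let $J'$ be obtained from $J$ by one round of size $m$. Put

$$
R'=\frac{S_{J'}}{S_J}=\mathbb E_{J'}R_J,\qquad \Delta_J=D_J-\mathbf ED_{J'}.
$$

**Lemma C.1.** *We have $D_{\rm KL}(p,p^J)\le D_J$, $\ D_{J'}\le D_J\le B$, and $\mathbf E\,\mathbb E|R'-1|\le\sqrt{2\Delta_J}$.*

*Proof.* The law $(Q_c/S)\,\gamma(dg)$ has class marginal $p$, and its KL divergence to $\mathsf P_J$ is $D_J$. Data processing gives the first claim.

Since $\mathbb ER'=1$, Pinsker's inequality gives

$$
D_J-D_{J'}=-\mathbb E\log R'\ge\tfrac12(\mathbb E|R'-1|)^2
$$

for any $J\subset J'$. This proves monotonicity and the last claim.

It remains to bound $D_\emptyset=\log\mathbb ES-\mathbb E\log S$. For softmax and sigmoid, concentration gives $D_\emptyset\le\sigma^2/2$. For normCDF, the numbers $q_c=\mathbb EQ_c$ sum to one. Jensen's inequality and Lemma A.1 give

$$
\mathbb E\log S\ge\sum_cq_c\,\mathbb E\log\frac{Q_c}{q_c}\ge\sigma^2\sum_cq_c\log q_c\ge-\sigma^2\log C.\qquad∎
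$$

Telescoping over the rounds yields

$$
\sum_{i<T}\mathbf E\Delta_{J_i}\le B.\tag{6}
$$

**Lemma C.2.** *Suppose that $h_c$ depends only on $\Pi_{J\cup\{c\}}g$, with $0\le h_c\le t$ and $\mathbb Eh_c\le1$. Then $H=\sum_cp_c^Jh_c$ satisfies $\mathbf E\,\mathbb E|H-\mathbb E_{J'}H|\le\sqrt{t/m}$.*

*Proof.* Let $\hat H$ be the average of $h_c$ over the $m$ new landmarks. It depends only on $\Pi_{J'}g$, and $\mathbf E\|H-\hat H\|_2^2\le t/m$. Conditional expectation is the best $L^2$ approximation, so $\|H-\mathbb E_{J'}H\|_1\le\|H-\hat H\|_2$. ∎

### C.2 The Information in the Label

In this subsection and the next, $B\to\infty$, with $\sigma$ fixed in the normCDF case. All estimates are uniform in $J$ and in the admissible input.

**Lemma C.3.** *For every fixed $\eta>0$,*

$$
\mathsf P_J\big(\log L_c>(1+\eta)B\big)=O(B^{-2}),\qquad \|\log S_J-\mathbb E\log S_J\|_4=O(\sqrt B).
$$

*Proof.* The log-Sobolev inequality bounds only the mean of $\log L_c$. To control the tail, we apply it to a tilted model.

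*Step 1: the tilted model.* Let $0\le\kappa\le1$ and $\alpha=1+\kappa$. For $\tau$ in the open simplex, set

$$
Z=\sum_c\tau_c^{-\kappa}\,\mathbb E_JQ_c^\alpha,\qquad \mathsf P'(c,dg)=\frac{\tau_c^{-\kappa}Q_c^\alpha}{Z}\,\gamma(dg).
$$

Write $\mathbb E'$ for expectation under $\mathsf P'$. Here too, $\Pi_Jg$ has the same law as under $\gamma$.

We choose $\tau$ equal to the class marginal of $\mathsf P'$. For $\kappa=0$, take $\tau=p^J$. For $\kappa>0$, minimise $\mathbb E\log Z$ over $\tau$. The objective is at least $-\kappa\log\tau_c+\alpha\mathbb E\log Q_c$ for each $c$, so an interior minimiser exists. At the minimiser, the partial derivatives $-\kappa\mathsf P'(c)/\tau_c$ are all equal, which gives $\mathsf P'(c)=\tau_c$.

Let $f_c=\tau_c^{-\alpha}Q_c^\alpha/Z$ be the density of $g$ given $c$. Put

$$
I=\mathbb E'\log f_c,\qquad \iota=\log\frac{Q_c}{\tau_cS_J},\qquad X=\frac{Z}{S_J^\alpha}.
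$$

Then $\log f_c=\alpha\iota-\log X$ and $d\mathsf P'/d\mathsf P_J=e^{\kappa\iota}/X$. Jensen's inequality gives $X=\sum_c\tau_c\mathbb E_Je^{\alpha\iota}\ge1$. Nonnegativity of $D_{\rm KL}(\mathsf P',\mathsf P_J)$ gives $\mathbb E\log X\le\kappa\mathbb E'\iota$. Substituting both into $I=\alpha\mathbb E'\iota-\mathbb E\log X$, we obtain

$$
I/\alpha\le\mathbb E'\iota\le I,\qquad \mathbb E\log X\le\kappa I.\tag{7}
$$

*Step 2: fluctuations.* Let $V=\alpha\psi(Y_c)v_c$. By (5),

$$
\nabla\log Z=\Pi_J\,\mathbb E'[V\mid\Pi_Jg].\tag{8}
$$

We claim that $\mathbb E'|V|^4=O(B^2)$. This is immediate for softmax and sigmoid. For normCDF, Lemma A.1 reduces it to $\mathbb E'\log^2Q_c=O(\log^2C)$. Since $X\ge1$,

$$
0\le-\log Q_c=-\iota-\log\tau_c-\log S_J\le(-\log f_c)_+-\log\tau_c+(-\log S_J)_+ .\tag{9}
$$

The first two terms on the right are controlled by $\mathsf P'(f_c<e^{-t})\le e^{-t}$ and $\mathsf P'(\tau_c<e^{-t}/C)\le e^{-t}$.

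For the third, pick a class $j$ with $\mathbb EQ_j\ge1/C$. Then $\mu_j\ge-\sqrt{2(1+\sigma^2)\log C}$. We have $-\log S_J\le\mathbb E_J[-\log Q_j]$ and $-\log\Phi(y)\le\min(y,0)^2+2$. So the third term has $L^2$ norm $O(\log C)$, which proves the claim.

By (8) and the Poincaré inequality, $\|\log Z-\mathbb E\log Z\|_4=O(\sqrt B)$. The case $\kappa=0$ is the second assertion of the lemma. The same bound follows for $\log X=\log Z-\alpha\log S_J$.

*Step 3: the mean.* Equation (8) expresses $\nabla\log Z$ as an orthogonal projection of $V$ in $L^2(\mathsf P')$. Applying the log-Sobolev inequality to each $f_c$ gives

$$
I\le\tfrac12\mathbb E'|V-\nabla\log Z|^2\le\tfrac12\mathbb E'|V|^2\le\tfrac12\alpha^2\sigma^2\,\mathbb E'\psi(Y_c)^2 .
$$

For softmax and sigmoid, this is at most $\alpha^2B$.

For normCDF, we have $\mathbb E'[-\log\tau_c]\le\log C$ and $\mathbb E\log S_J\ge\mathbb E\log S\ge-\sigma^2\log C$. Lemma A.1, (7) and the identity in (9) give

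$$
I\le\alpha^2\sigma^2\big((1+\sigma^2)\log C-I/\alpha\big).
$$

Since $\alpha\ge1$, rearranging again yields $I\le\alpha^2B$. Taking $\alpha=1$ and $J=\{1,\dots,C\}$ proves the mutual information bound stated after (2).

*Step 4: the tail.* Fix $0<\kappa\le1$ with $\alpha^2+3\kappa\le1+\eta$. By (7) and Steps 2 and 3, $\log X\le\kappa(\alpha^2+\kappa)B$ outside an event of probability $O(B^{-2})$. This event depends only on $\Pi_Jg$.

Under $\mathsf P_J$, the conditional mean of $e^{\kappa\iota}$ given $\Pi_Jg$ is $X$. Markov's inequality gives

$$
\mathsf P_J\big(\iota>(\alpha^2+2\kappa)B\big)\le O(B^{-2})+e^{-\kappa^2B}.
$$

Finally, $\log L_c=\iota+\log(\tau_c/p_c^J)$, and $\mathsf P_J(\tau_c/p_c^J>e^{\kappa B})\le e^{-\kappa B}$. ∎

### C.3 Above the Threshold (Theorems 3.1 and 3.2)

**Lemma C.4.** *Fix $\eta>0$. With $m=\lceil e^{(1+2\eta)B}\rceil$ and $T=\lceil B^5\rceil$, the landmark method has $\mathbf ED_{J_T}=O(B^{-1/2})$.*

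*Proof.* Fix $J$. Apply Lemma C.2 with $t=e^{(1+\eta)B}$ and $h_c=L_c1\{L_c\le t\}$. Lemma C.3 gives $\mathbb E|R_J-H|=O(B^{-2})$. Hence

$$
\mathbf E\,\mathbb E|R_J-R'|\le2\,\mathbb E|R_J-H|+\sqrt{t/m}=O(B^{-2}).
$$

With Lemma C.1, this gives

$$
\delta_J:=\mathbb E|R_J-1|\le O(B^{-2})+\sqrt{2\Delta_J}.
$$

Now $D_J=\mathbb E[R_J-1-\log R_J]$. The integrand is at most $|R_J-1|$ where $R_J\ge1/2$. It is at most $|\log R_J|$ on the complement, which has probability at most $2\delta_J$.

Lemma C.3, applied to $J$ and to the full set, gives $\|\log R_J\|_4\le D_J+O(\sqrt B)=O(B)$. By Hölder's inequality,

$$
D_J\le\delta_J+O(B)\,\delta_J^{3/4}.
$$

By (6), some round $i$ has $\mathbf E\Delta_{J_i}\le B^{-4}$, and hence $\mathbf E\delta_{J_i}=O(B^{-2})$. Monotonicity and Jensen's inequality give $\mathbf ED_{J_T}\le\mathbf ED_{J_i}=O(B^{-1/2})$. ∎

For large $B$, the budget is $mT\le e^{(1+3\eta)B}$. Taking $\eta$ small proves Theorem 3.2 for $\lambda>1$ and Theorem 3.1 for $\beta>\nu$. If $\beta>1$, the method may read the whole matrix. Together with Appendix B and the uniform guess, this completes Theorem 3.1.

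### C.4 Below the Threshold (Theorem 3.2)

**Lemma C.5.** *Let $\varphi\in\{\exp,\rho\}$, $\sigma\to\infty$ and $0<s\le\sigma$. With $m=\lceil\exp(s^2/2+2\sigma^{3/2})\rceil$ and $T=\lceil\sigma^8\rceil$,*

$$
\mathbf ED_{J_T}\le\tfrac12(\sigma-s)^2+O(\sigma^{3/2}).
$$

*Proof.* By (6), the probability that every round has $\Delta_{J_i}>\sigma^{-5}$ is at most $1/(2\sigma)$. That event contributes at most $\sigma/4$ to $\mathbf ED_{J_T}$. It therefore suffices to bound $D_J$ for a fixed $J$ with $\Delta_J\le\sigma^{-5}$.

The densities $L_c$ can be too large for Lemma C.2. We smooth them until that lemma applies, and track the loss.

*Step 1: choosing a level.* We have $\mathsf P_J(\log L_c<-1)\le1/e$, and Lemma C.3 gives $\mathsf P_J(\log L_c>\sigma^2)=o(1)$. Splitting the remaining range into unit intervals, we find $r\ge0$ such that the event

$$
A=\{r^2/2-1\le\log L_c\le r^2/2\}
$$

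has $\mathsf P_J(A)\ge\omega:=1/(2\sigma^2)$. Put $f_c=L_c1_A$, $u=\min(r,s)$ and $\theta=u/r$, with $\theta=1$ if $r=0$.

*Step 2: the smoothed densities are small.* Let $\kappa=\sigma^{-1/2}$ and $t=\exp(u^2/2+\sigma^{3/2})$. Since $f_c\le e^{r^2/2}$ and $\mathbb Ef_c\le1$, we have $\mathbb Ef_c^{1+\kappa\theta^2}\le e^{\kappa u^2/2}$. Hypercontractivity gives

$$
\mathbb E\big[U_\theta f_c\,1\{U_\theta f_c>t\}\big]\le t^{-\kappa}\,\mathbb E(U_\theta f_c)^{1+\kappa}\le t^{-\kappa}e^{\kappa(1+\kappa)u^2/2}\le e^{-\sigma/2}.\tag{10}
$$

*Step 3: their mass lies where $L_c$ is large.* Draw $(c,g)\sim\mathsf P_J$ and an independent $\tilde g\sim\gamma$. Set $g'=\theta g+\sqrt{1-\theta^2}\,\tilde g$. Restricted to the event $(c,g)\in A$, the law of $(c,g')$ is $p_c^J\,U_\theta f_c\,d\gamma$.

On $A$, each of the following four inequalities fails with probability at most $2e^{-\sigma/2}$:

$$
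|\langle v_c,g\rangle|\le\sigma(r+\sqrt\sigma),\qquad |\langle v_c,\tilde g\rangle|\le\sigma^{3/2},
$$

$$
|\log S_J(g)-\mathbb E\log S_J|\le\sigma^{3/2},\qquad |\log S_J(g')-\mathbb E\log S_J|\le\sigma^{3/2}.
$$

The first follows from $f_c\le e^{r^2/2}$ and the Gaussian tail bound, and the second from the tail bound alone. The last two follow from concentration, because $\Pi_Jg$ and $\Pi_Jg'$ have the same law as under $\gamma$.

Since $\log\varphi$ is $1$-Lipschitz, on $A$ the four inequalities imply

$$
\log L_c(g')\ge x:=r^2/2-\sigma(r-u)-5\sigma^{3/2}.
$$

Define

$$
h_c=U_\theta f_c\cdot1\{U_\theta f_c\le t,\ \log L_c\ge x\},\qquad H=\sum_cp_c^Jh_c .
$$

These functions satisfy the hypotheses of Lemma C.2. By (10) and the preceding estimates,

$$
\mathbb EH\ge\omega-9e^{-\sigma/2},\qquad H\le U_\theta R_J,\qquad R_J\ge e^xH/t.\tag{11}
$$

*Step 4: $H$ is not carried by rare events.* Let $H'=\mathbb E_{J'}H$. By (11), $H'\le U_\theta R'$, and so $\mathbb E(H'-1)_+\le\mathbb E|R'-1|$. Also,

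$$
\min(H,1)\ge H'-(H'-1)_+-|H-H'|.
$$

Taking both expectations and using Lemmas C.1 and C.2, we find for large $\sigma$ that

$$
\mathbb E\min(H,1)\ge\omega-9e^{-\sigma/2}-\sqrt{2\Delta_J}-\sqrt{t/m}\ge\omega/2 .
$$

Thus $\gamma(H\ge\omega/4)\ge\omega/4$. By (11), $\log R_J\ge x-\log t-\log(4/\omega)$ with probability at least $\omega/4$. Since $\log R_J$ is $2\sigma$-Lipschitz, concentration gives

$$
D_J\le\log t-x+\log(4/\omega)+2\sigma\sqrt{2\log(4/\omega)}=\frac{u^2-r^2}2+\sigma(r-u)+O(\sigma^{3/2}).
$$

The main term vanishes if $r\le s$. Otherwise it equals $\frac12(\sigma-s)^2-\frac12(\sigma-r)^2$. ∎

For $0<\lambda<1$, choose $s$ by $s^2/2=\lambda^2\sigma^2/2-3\sigma^{3/2}$. Then $mT\le d$ for large $\sigma$, and $s=\lambda\sigma-O(\sqrt\sigma)$. This completes Theorem 3.2.

### C.5 Fixed Variance (Theorem 3.3)

Here one round of random size suffices. Implied constants depend only on $\sigma$. Put

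$$
\pi=p^\emptyset,\qquad W_c=\frac{Q_c}{\mathbb EQ_c},\qquad A=\sum_c\pi_cW_c=\frac S{\mathbb ES},\qquad A_J=\mathbb E_JA .
$$

Each of $W_c$, $A$ and $A_J$ has mean one and a $\sigma$-Lipschitz logarithm. By concentration, its moment of any order $j\in\mathbb R$ is at most $e^{(j^2+|j|)\sigma^2/2}$.

We have $p_c=\pi_c\mathbb E[W_c/A]$ and $p_c^J=\pi_c\mathbb E[W_c/A_J]$. The Cauchy–Schwarz inequality gives $1\le\mathbb E[W_c/A_J]\,\mathbb E[W_cA_J]$, so $p_c^J\gtrsim\pi_c$. Bounding KL by the $\chi^2$-divergence,

$$
D_{\rm KL}(p,p^J)\lesssim\sum_c\pi_c\left(\mathbb E\Big[W_c\Big(\frac1A-\frac1{A_J}\Big)\Big]\right)^2 .
$$

Now expand

$$
\frac1A-\frac1{A_J}=-\frac{A-A_J}{A_J^2}+\frac{(A-A_J)^2}{AA_J^2}.
$$

The factor $W_c/A_J^2$ depends only on $Y_{J\cup\{c\}}$. Inside the expectation, we may therefore replace $A$ by $A_{J\cup\{c\}}$ in the linear term. Cauchy–Schwarz and the moment bounds give

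$$
D_{\rm KL}(p,p^J)\lesssim\sum_c\pi_c\|A_{J\cup\{c\}}-A_J\|_2^2+\|A-A_J\|_4^4 .\tag{12}
$$

Draw $c_1,c_2,\dots$ independently from $\pi$. Let $J(n)=\{c_1,\dots,c_n\}$ and $\hat A_n=\frac1n\sum_{i\le n}W_{c_i}$. Since $\hat A_n$ is a function of $Y_{J(n)}$,

$$
\|A-A_{J(n)}\|_j\le2\|A-\hat A_n\|_j\qquad\text{for }j=2,4 .
$$

For fixed $g$, the variable $\hat A_n$ is an average of independent terms with mean $A$. Hence

$$
\mathbf E\|A-A_{J(n)}\|_2^2\lesssim\frac1n,\qquad \mathbf E\|A-A_{J(n)}\|_4^4\lesssim\frac1{n^2}.
$$

For $J=J(n)$, the first term of (12) has expectation $\mathbf E\|A_{J(n+1)}-A_{J(n)}\|_2^2$. These increments are orthogonal, so

$$
\frac1m\sum_{n=m}^{2m-1}\mathbf E\|A_{J(n+1)}-A_{J(n)}\|_2^2\le\frac1m\,\mathbf E\|A-A_{J(m)}\|_2^2\lesssim\frac1{m^2}.
$$

Take $m=\lfloor(d+1)/2\rfloor$, choose $n$ uniformly from $\{m,\dots,2m-1\}$, and output $p^{J(n)}$. This reads at most $d$ columns, and by (12) its expected error is $O(d^{-2})$. ∎
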